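# From Infinite Back to Finite Groups: One Irreducible Block Can Need Arbitrarily Many Invariance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral averaging makes a regression estimator exactly invariant by imposing a linear constraint for each element of a small subset of the symmetry group. We ask how small this subset can be on a single irreducible block, when it is chosen with full knowledge of the group. If a compact group acts on the block with infinite image, two elements suffice. We show that no constant suffices for finite groups. For every $k$ we construct an explicit finite solvable group with a nontrivial irreducible representation of dimension $r=2^{2^{\Theta(k^2)}}$ in which *every* $k$ elements have a common fixed subspace of dimension $r^{1-o(1)}$. The worst-case number of elements needed on an irreducible block therefore lies between $\Omega(\sqrt{\log\log r})$ and $\mathcal O(\log\log r)$. Earlier constructions gave exactly fixed vectors for random elements, or approximately fixed vectors for all elements. In both, a bounded number of well-chosen elements enforces exact invariance.

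**Keywords:** invariance, irreducible representations, fixed subspaces, lower bounds

## 1. Introduction

A function can be forced to respect a large symmetry group by making it respect a few elements. This observation underlies the *spectral averaging* algorithms for learning with exact invariances. Soleymani et al. (2025b) use a generating set of a finite group. Soleymani et al. (2025a) notice that the chosen elements need only have the same fixed vectors as the group on the $r$ retained features. They find $\mathcal O(r^2\log\frac1\delta)$ such elements by random sampling, even for infinite groups. An expanded version of that work keeps at most $r$ elements (Soleymani et al., 2026).

How far can this number be reduced? The regular representation of $(\mathbb Z/2)^j$ needs $j=\log_2 r$ elements, but only because it bundles many different characters, each of which is handled by one element. The projection in spectral averaging splits along orthogonal invariant subspaces, so its smallest unit is an irreducible block.

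On such a block, the familiar examples need very few elements. Two suffice for a compact group with infinite image. One suffices for a finite nilpotent group, however many generators it has, because a nonidentity central element of its image fixes no nonzero vector. Even the representations that resist sampling in the sense of Lovett et al. (2015) and Zhao (2017) need only boundedly many.

One might therefore hope for a selection rule that uses a constant number of constraints per block. *We show that no such rule exists.* The obstruction applies to every subset of the group, so neither computation nor access to the data can avoid it.

### 1.1. Problem statement

Let a compact group $G$ act isometrically on a compact Riemannian manifold $\mathcal M$. We observe $y_i=f^\star(x_i)+\epsilon_i$ at $n$ independent uniform points, where $f^\star$ is $G$-invariant. The risk of an estimator is $\mathcal R(\widehat f)=\mathbb E\|\widehat f-f^\star\|_{L^2}^2$, with respect to the uniform probability measure.

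The group acts on each Laplace–Beltrami eigenspace by a continuous orthogonal representation. For any such representation $D:G\to O(V)$ and any $S\subseteq G$, write
$$V^S:=\bigcap_{g\in S}\ker(I-D(g)).$$
On each retained eigenspace, spectral averaging computes the empirical coefficients of the labels and projects them orthogonally onto $V^S$. This enforces invariance when $V^S=V^G$. Define
$$\kappa(G,V):=\min\{|S|:V^S=V^G\}.$$
Let $\kappa_{\rm irr}(r)$ be the maximum of $\kappa(G,V)$ over all compact groups and all irreducible real representations of dimension at most $r$. From now on, $\log$ has base 2.

> *Is $\kappa_{\rm irr}(r)$ bounded? If not, how much can survive the best choice of $k$ constraints?*

## 2. Main Result

Our groups consist of affine maps of a vector space $N$ over $\mathbb F_3$, with linear parts in a 2-group $H$. The representation is spanned by the Fourier modes on $N$ whose frequencies lie in a single orbit $\Omega$ of $H$. Using a single orbit makes it irreducible.

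Two properties are needed. Every $k$ elements of $H$ must generate a small subgroup, and $\Omega$ must meet every subspace of small codimension. These pull in opposite directions, since the first limits $H$ and the second asks for a rich orbit. We obtain both from quadratic sign changes acting on a Weil sum reduced modulo 3.

**Construction 1.** *Input:* an integer $c\ge16$. *Output:* a finite group $G$ and a representation $V$.

1. Let $\mathbb F=\mathbb F_{2^{5c}}$ and $P=\mathbb F^{2c}$. View $P$ as an $\mathbb F_2$-space of dimension $m=10c^2$, with pairing $x\cdot z=\operatorname{Tr}\sum_i x_iz_i$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
2. Let $N$ be the space of functions $P\to\mathbb F_3$, with pairing $\langle u,v\rangle=\sum_z u(z)v(z)$.
3. Let $A=\{(y,y^3,\dots,y^{4c-1}):y\in\mathbb F\setminus\{0\}\}$. Define $\chi\in N$ by $\chi(z)=\sum_{x\in A}(-1)^{x\cdot z}\bmod 3$.
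4. Let $\mathcal Q$ be the space of functions $P\to\mathbb F_2$ of degree at most two over $\mathbb F_2$. Let $H$ be the group of maps
$$(h_{Q,a}u)(z)=(-1)^{Q(z)}u(z+a),\qquad Q\in\mathcal Q,\ a\in P.$$
5. Let $G$ be the group of maps $v\mapsto hv+v_0$ of $N$, with $h\in H$ and $v_0\in N$.
6. Put $\Omega=H\chi$ and $\zeta=e^{2\pi i/3}$. Let $V$ consist of the real-valued functions in the complex span of $e_\omega(v)=\zeta^{\langle\omega,v\rangle}$, $\omega\in\Omega$. Set $(D(g)f)(v)=f(g^{-1}v)$.

The main technical step is the following property of the orbit.

**Proposition 1.** *In Construction 1, every subspace $U\subseteq N$ of dimension at most $c$ satisfies*
$$|\Omega\cap U^\perp|\ge 2^{-m-1}|\Omega|.$$

The proof shows that a random quadratic sign change spreads out the spectrum of every nonzero member of $U$. Orthogonality to $U$ then becomes a solvable system of equations in signs indexed by $A$. A degree argument shows that some translation supplies suitable signs.

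**Theorem 2.** *Let $k\ge1$ and $c=k\,2^{(k+1)^2}$. Construction 1 gives a finite solvable group $G$ and an orthogonal representation $V$ with $V^G=\{0\}$ that is irreducible even over $\mathbb C$. Its dimension $r$ satisfies*
$$4k^2\le\log\log r\le4(k+2)^2,$$
*and every $S\subseteq G$ with $|S|\le k$ satisfies*
$$\dim V^S\ \ge\ r\,2^{-30\sqrt{\log r}}.$$
*In particular, $\kappa(G,V)>k$, and $\|\frac1k\sum_{i=1}^kD(g_i)\|_{\rm op}=1$ for all $g_1,\dots,g_k\in G$.*

Any example of this kind must have doubly exponential dimension and, for $k\ge2$, finite image. Both facts follow from standard arguments, which we include for comparison.

**Proposition 3.** *Let $V$ be an irreducible real representation of a compact group $G$, of dimension $r\ge2$. Then $\kappa(G,V)\le\log\log r+2$. If $D(G)$ is infinite, then $\kappa(G,V)\le2$.*

Apply Theorem 2 with $k=\lfloor\frac12\sqrt{\log\log r}\rfloor-2$ when this is positive, and use $\kappa_{\rm irr}(r)\ge1$ otherwise. With Proposition 3, this gives, for all $r\ge2$,
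$$\tfrac12\sqrt{\log\log r}-2\ \le\ \kappa_{\rm irr}(r)\ \le\ \log\log r+2.\tag{1}$$

The size of the surviving subspace also has a statistical cost.

**Corollary 4.** *Take $k,G,V,r$ as in Theorem 2, and let $\mathcal M$ be the unit sphere of $V$. Let $f^\star=0$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Run spectral averaging with a truncation that retains the eigenspace of linear functions. On that eigenspace use at most $k$ group elements, chosen by any rule, possibly randomized and data-dependent. Then the output is almost surely not $G$-invariant, and*
$$\mathcal R(\widehat f)\ \ge\ \frac{\sigma^2r}{4n}\,2^{-30\sqrt{\log r}}.$$

This eigenspace contributes $\sigma^2r/n$ to the risk without constraints, and zero with all constraints. The best $k$ constraints thus reduce its contribution by a factor of only $r^{o(1)}$.

## 3. Conclusion

Subset selection for exact invariance cannot be reduced to a constant number of group elements, even on one irreducible block. On such blocks the obstruction comes entirely from groups with finite image. Our lower bound concerns the number of elements used as constraints, and is consistent with the known polynomial running times.

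The two sides of (1) differ by a square, and we do not close this gap. The loss arises because $k$ quadratic functions have up to $k^2$ derivatives along $k$ directions. It remains open whether an orbit as in Proposition 1, of size $2^{{\rm poly}(c)}$, exists when $Q$ is restricted to affine functions. Such an orbit would give $\kappa_{\rm irr}(r)=\Theta(\log\log r)$.

## Appendix A. Related Work

Averaging over a few random group elements approximates averaging over the group (Alon and Roichman, 1994), a fact recently applied to data augmentation (Tahmasebi et al., 2026). The two results closest to ours are lower bounds for this approximation in an irreducible representation.

Lovett et al. (2015) show that $o(\log\log|G|)$ *random* elements can have a common fixed vector with high probability. Their basic example is $S_3^j$ acting on $(\mathbb R^2)^{\otimes j}$. A 3-cycle in one coordinate fixes no nonzero vector there, so $\kappa=1$. We take from their work the idea of using groups in which few elements generate a small subgroup.

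Zhao (2017) shows that *every* set of $o(\log\log|G|)$ elements can have a common *approximately* fixed vector. His example is the affine group of $\mathbb F_p$ acting on mean-zero functions. A nonzero translation fixes no such function except zero, so again $\kappa=1$. Theorem 2 applies to fewer elements than these two results, but its conclusion is both exact and valid for every set.

Representations in which each single element fixes a nonzero vector are called *unisingular*. For nontrivial irreducible representations this is the condition $\kappa\ge2$. Zalesski (2025) surveys them, including their connection with covering a module by translates of a subspace. We know of no earlier irreducible family with unbounded $\kappa$.

Several ingredients of our proof are classical. Alon et al. (2001) use unions of random orbits as pseudorandom sets in semidirect products, whereas irreducibility restricts us to one orbit. Step 1 of Appendix B.1 is the uncertainty principle of Donoho and Stark (1989), over $\mathbb F_3$. Step 2 adapts the mutually unbiased bases that come from quadratic forms (Calderbank et al., 1997). The set $A$ consists of the columns of a BCH parity-check matrix, and such algebraic sample spaces are standard in derandomization (Alon et al., 1992). The indicator polynomial in Step 6 is the one used to prove the Chevalley–Warning theorem.

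In Proposition 3, the first step is the easy characteristic-zero case of the fixed-space bound of Guralnick and Maróti (2011). The averaging over translates of a subspace also appears in Vrana and Zuiddam (2026, Lemmas 3.6 and 3.7).

## Appendix B. Proofs

**Setting and notation.** Let $\Gamma$ be a finite $\mathbb F_2$-space. Since $|\Gamma|$ is invertible modulo 3, every $u:\Gamma\to\mathbb F_3$ is a unique $\mathbb F_3$-linear combination of the characters $(-1)^\ell$, where $\ell$ ranges over linear forms. The coefficient of $(-1)^\ell$ is $|\Gamma|^{-1}\sum_z u(z)(-1)^{\ell(z)}$. Let $\operatorname{spec}u$ be the set of forms with nonzero coefficient. On $P$ we identify $x$ with the form $z\mapsto x\cdot z$. Thus $\operatorname{spec}\chi=A$, and in particular $\chi\ne0$.

We use two properties of $A$, which has $2^{5c}-1$ elements.

**(A1)** *No nonempty set of at most $4c$ elements of $A$ sums to zero.* Otherwise the corresponding distinct nonzero $y$ would satisfy $\sum y^j=0$ for all odd $j<4c$. Squaring extends this to all $1\le j\le4c$, which contradicts the invertibility of a Vandermonde matrix.

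**(A2)** *For $z\ne0$, the real sum $\sum_{x\in A}(-1)^{x\cdot z}$ has absolute value at most $\eta|A|$, where $\eta=4c\,2^{-5c/2}$.* Weil's bound states that $|\sum_{y\in\mathbb F}(-1)^{\operatorname{Tr}p(y)}|\le(\deg p-1)\sqrt{|\mathbb F|}$ for every polynomial $p$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38). Removing $y=0$ gives the bound $(4c-2)2^{5c/2}+1\le\eta|A|$.

### B.1. Proof of Proposition 1

**Step 1. The uncertainty principle.** Every nonzero $u:\Gamma\to\mathbb F_3$ satisfies
$$|\operatorname{supp}u|\cdot|\operatorname{spec}u|\ge|\Gamma|.\tag{2}$$
Indeed, the translates of $u$ span a space of dimension at most $|\operatorname{spec}u|$. Choose a basis consisting of translates. At each point some translate is nonzero, so the supports of the basis vectors cover $\Gamma$.

**Step 2. Among certain quadratic twists, at most one has a small spectrum.** Let $\Gamma_t=\mathbb F_{2^t}^2$. For $\mu\in\mathbb F_{2^t}$, put $q_\mu(y_1,y_2)=\operatorname{Tr}(\mu y_1y_2)$. We claim that for every nonzero $f:\Gamma_t\to\mathbb F_3$,
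$$|\operatorname{spec}((-1)^{q_\mu}f)|<2^t\quad\text{for at most one }\mu.\tag{3}$$

Take $\mu\ne\mu'$, and set $u=(-1)^{q_\mu}f$ and $q=q_{\mu+\mu'}$. The bilinear form $\beta(x,y)=q(x+y)+q(x)+q(y)$ is nondegenerate. Since $\sum_y(-1)^{q(y)}=2^t$, we have
$$\sum_y(-1)^{q(y)+\beta(x,y)}=2^t(-1)^{q(x)}.$$
Write $u=\sum_x\gamma(x)(-1)^{\beta(x,\cdot)}$. The coefficient of $(-1)^{\beta(x',\cdot)}$ in $(-1)^qu$ is then
$$2^{-t}\sum_x\gamma(x)(-1)^{q(x+x')}=2^{-t}(-1)^{q(x')}\sum_x\gamma(x)(-1)^{q(x)}(-1)^{\beta(x,x')}.$$
As a function of $x'$, the last sum has a spectrum of size $|\operatorname{spec}u|$. By (2), it is nonzero at no fewer than $4^t/|\operatorname{spec}u|$ points. The sizes of the spectra for $\mu$ and $\mu'$ therefore have product at least $4^t$, which proves (3).

**Step 3. A random quadratic twist has a dense spectrum.** Fix a nonzero $\phi\in N$. Write
$$\Sigma_Q(\phi)=\operatorname{spec}((-1)^Q\phi),\qquad \delta(Q)=2^{-m}|\Sigma_Q(\phi)|.$$
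For uniform $Q\in\mathcal Q$, we prove by downward induction on the integer $t$ that
$$p_t:=\Pr[\delta(Q)<2^{-t-1}]\le20\cdot2^{-t},\qquad1\le t\le m/2.\tag{4}$$

For $t=m/2$, identify $P$ linearly with $\Gamma_t$. If $\mu$ is uniform and independent of $Q$, then $Q+q_\mu$ is uniform in $\mathcal Q$. Conditioning on $Q$ and applying (3) gives $p_t\le2^{-t}$.

Now let $t<m/2$. Choose $Q$, $\mu\in\mathbb F_{2^t}$, and a surjective $\mathbb F_2$-linear map $T:P\to\Gamma_t$, independently and uniformly. Then $Q'=Q+q_\mu\circ T$ is uniform in $\mathcal Q$. The linear forms that factor through $T$ form a uniformly random subspace $B\subseteq P$ of size $4^t$. Grouping characters by cosets of $B$ gives
$$(-1)^{Q(z)}\phi(z)=\sum_x(-1)^{x\cdot z}f_x(Tz),$$
where $x$ runs over coset representatives. Here $f_x=0$ exactly when $x+B$ misses $\Sigma_Q(\phi)$. Moreover,
$$|\Sigma_{Q'}(\phi)\cap(x+B)|=|\operatorname{spec}((-1)^{q_\mu}f_x)|.$$
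Call the coset *poor* if this number is less than $2^t$.

Condition on a value of $Q$ with $\delta(Q)\ge2^{-t-2}$. A uniform coset of the random subspace $B$ contains a given point with probability $\rho=4^t/2^m$. It contains two given distinct points with probability
$$\frac{4^t(4^t-1)}{2^m(2^m-1)}\le\rho^2.$$
The size of its intersection with $\Sigma_Q(\phi)$ therefore has mean $4^t\delta(Q)$ and variance at most this mean. By Chebyshev's inequality, the intersection is empty with probability at most $4\cdot2^{-t}$. If it is nonempty, (3) shows that the coset is poor with probability at most $2^{-t}$ over $\mu$. Hence the expected fraction of poor cosets is at most $5\cdot2^{-t}$.

If at most half of the cosets are poor, then $\delta(Q')\ge2^{-t-1}$. Markov's inequality gives $p_t\le p_{t+1}+10\cdot2^{-t}$, which completes the induction.

**Step 4. The spectrum meets $A$ in many points.** Let $\Sigma\subseteq P$ have density $\delta>0$, and let $b\in P$ be uniform. The real random variable $|A\cap(\Sigma+b)|/|A|$ has mean $\delta$. By Parseval's identity over $\mathbb R$ and (A2), its variance is at most $\eta^2\delta$. It is therefore below $\delta/2$ with probability at most $4\eta^2/\delta$.

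Adding the linear function $z\mapsto b\cdot z$ to $Q$ preserves the uniform distribution and translates $\Sigma_Q(\phi)$ by $b$. Combining the last estimate with (4) at $t=2c$ gives
$$\Pr\big[|A\cap\Sigma_Q(\phi)|<2^{-2c-2}|A|\big]\le20\cdot4^{-c}+128c^2\,8^{-c}\le21\cdot4^{-c},$$
where we used $c\ge16$. Also $2^{-2c-2}|A|\ge2c$ and $21(3/4)^c<1/2$. Since $|U|\le3^c$, a union bound shows that at least half of all $Q\in\mathcal Q$ satisfy
$$|A\cap\Sigma_Q(\phi)|\ge2c\qquad\text{for every nonzero }\phi\in U.\tag{5}$$

**Step 5. Solving the equations with free signs.** Fix $Q$ satisfying (5), and let $\phi_1,\dots,\phi_j$ be a basis of $U$, with $j\le c$. For $x\in A$, define $w_x\in\mathbb F_3^j$ by
$$w_{x,i}=\sum_z(-1)^{Q(z)+x\cdot z}\phi_i(z).$$
The definition of $\chi$ gives
$$\big(\langle\phi_i,h_{Q,a}\chi\rangle\big)_{i\le j}=\sum_{x\in A}(-1)^{x\cdot a}w_x.\tag{6}$$

For $\xi\in\mathbb F_3^j$, let $\nu(\xi)$ count the $x\in A$ with $\xi^\top w_x\ne0$. Applying (5) to $\sum_i\xi_i\phi_i$ shows that $\nu(\xi)\ge2c$ whenever $\xi\ne0$. For independent uniform signs $\tau_x\in\{\pm1\}$, Fourier inversion on $\mathbb F_3^j$ gives
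$$\Pr\Big[\sum_{x\in A}\tau_xw_x=0\Big]=3^{-j}\sum_\xi\left(-\tfrac12\right)^{\nu(\xi)}\ge3^{-j}\big(1-3^c4^{-c}\big)>0.$$
So some choice of signs solves the system.

**Step 6. Obtaining the signs from a translation.** On $\{\pm1\}^A$, consider the $\mathbb F_3$-valued function
$$F(\tau)=\prod_{i=1}^j\Big(1-\Big(\sum_{x\in A}\tau_xw_{x,i}\Big)^2\Big).$$
It equals 1 on solutions and 0 elsewhere, so it is nonzero by Step 5. Using $\tau_x^2=1$, expand it as
$$F(\tau)=\sum_{I\subseteq A,\ |I|\le2c}\alpha_I\prod_{x\in I}\tau_x,$$
where some $\alpha_I$ is nonzero.

Substitute $\tau_x=(-1)^{x\cdot a}$. The monomial indexed by $I$ becomes the character of $a$ with frequency $\sum_{x\in I}x$. By (A1), applied to symmetric differences, these frequencies are distinct. Distinct characters are linearly independent over $\mathbb F_3$, so the resulting function is nonzero at some $a$. By (6), this $a$ satisfies $h_{Q,a}\chi\in U^\perp$.

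**Conclusion.** At least half of all $Q$ admit such an $a$. A uniform $h\in H$ therefore satisfies $h\chi\in U^\perp$ with probability at least $2^{-m-1}$. Since $h\chi$ is uniform on $\Omega$, the proposition follows. ∎

### B.2. Proof of Theorem 2

Note that $c=k\,2^{(k+1)^2}\ge16$, so Construction 1 applies.

**Step 1. The group and its representation.** The multiplication rule is
$$h_{Q,a}h_{Q',a'}=h_{Q+Q'(\cdot+a),\ a+a'}.\tag{7}$$
Thus $H$ is a group of order $2^{1+2m+\binom m2}\le2^{m^2}$. The group $G$ has an abelian normal subgroup $N$ with quotient the 2-group $H$, so it is solvable.

Elements of $H$ are signed permutation matrices, so they preserve $\langle\cdot,\cdot\rangle$ and send $e_\omega$ to $e_{h\omega}$. The translations in $G$ act on the lines $\mathbb Ce_\omega$ by distinct characters. Every $G$-invariant subspace of $\operatorname{span}_{\mathbb C}\{e_\omega:\omega\in\Omega\}$ is therefore a sum of these lines. Since $H$ permutes the lines transitively, this span is irreducible. It has no nonzero fixed vector, because $0\notin\Omega$.

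The constant function $Q=1$ gives $-I\in H$. Hence $\Omega=-\Omega$, and the span is closed under complex conjugation. It is therefore the complexification of $V$, and $r=|\Omega|$. The action on $V$ is orthogonal because $G$ permutes $N$.

**Step 2. The dimension.** Clearly $\log r\le\log|H|\le m^2$. For a lower bound, choose $\mathbb F_2$-coordinates on $P$. By (2) and the entropy bound on binomial sums,
$$|\operatorname{supp}\chi|\ge\frac{2^m}{|A|}>2^{m/2}>\sum_{i\le m/10}\binom mi.$$
The Sauer–Shelah lemma states that a subset of $\{0,1\}^m$ with more than $\sum_{i\le b}\binom mi$ elements projects onto all patterns on some $b+1$ coordinates (Sauer, 1972). So $\operatorname{supp}\chi$ takes all patterns on some $j>m/10$ coordinates.

Distinct quadratic functions $Q$ of these coordinates give distinct vectors $(-1)^Q\chi\in\Omega$. There are $2^{1+j+\binom j2}\ge2^{j^2/2}$ of them. Hence
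$$m^2/200\le\log r\le m^2.\tag{8}$$
Since $m^2=100c^4$ and $\log c=(k+1)^2+\log k$, we obtain
$$4k^2\le4\log c-1\le\log\log r\le4\log c+7\le4(k+2)^2.$$

**Step 3. Any $k$ elements lie in a small affine subgroup.** Pad $S$ with the identity if necessary, and write its elements as
$$g_i:v\mapsto h_{Q_i,a_i}v+v_i,\qquad1\le i\le k.$$
Let $P_0$ be the $\mathbb F_2$-span of the $a_i$. Let $\mathcal Q_0$ be spanned by the constant 1, the $k$ functions $Q_i$, and the $k^2$ functions $Q_i(\cdot+a_j)+Q_i$.

The last functions are affine, so translating them changes them only by constants. Thus $\mathcal Q_0$ is stable under translation by $P_0$. By (7),
$$L=\{h_{Q,a}:Q\in\mathcal Q_0,\ a\in P_0\}$$
is a subgroup of $H$. It contains $-I$ and has order at most $2^{1+k+k^2}\cdot2^k=2^{(k+1)^2}$.

Let $U=\operatorname{span}\{hv_i:h\in L,\ i\le k\}$. This subspace is $L$-invariant and has dimension at most $k|L|\le c$. Every $g_i$ has the form $v\mapsto hv+u$ with $h\in L$ and $u\in U$.

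**Step 4. Constructing fixed vectors.** The group $L$ preserves $\Omega\cap U^\perp$. For each $L$-orbit $O$ in this set, put
$$f_O=\sum_{\omega\in O}e_\omega.$$
Since $O=-O$, this function is real and belongs to $V$. For $h\in L$ and $u\in U$,
$$f_O(hv+u)=\sum_{\omega\in O}\zeta^{\langle h^{-1}\omega,v\rangle}=f_O(v).$$
Hence $f_O\in V^S$. Distinct orbits give linearly independent functions, and each orbit has at most $|L|$ elements. Proposition 1 and $1+(k+1)^2\le m$ now give
$$\dim V^S\ge\frac{|\Omega\cap U^\perp|}{|L|}\ge2^{-m-1-(k+1)^2}r\ge4^{-m}r.\tag{9}$$
By (8), $2m\le30\sqrt{\log r}$, which proves the dimension bound.

Finally, the average of $D(g_1),\dots,D(g_k)$ has norm at most 1 and fixes a nonzero vector, so its norm is 1. ∎

### B.3. Proof of Proposition 3

Irreducibility and $r\ge2$ imply $V^G=\{0\}$. Expectations below are with respect to Haar measure.

**Step 1. One element halves the dimension.** Since $\mathbb E\operatorname{tr}D(g)=0$, some $g$ has nonpositive trace. Every eigenvalue of $D(g)$ has real part at least $-1$, so $\operatorname{tr}D(g)\ge2\dim V^{\{g\}}-r$. Hence $\dim V^{\{g\}}\le r/2$.

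**Step 2. Each further element squares the relative dimension.** Let $\Pi$ be the orthogonal projection onto $W=V^S$, and put $\Pi_g=D(g)\Pi D(g)^\top$. The matrix $\mathbb E\Pi_g$ is symmetric and commutes with $D(G)$. Its eigenspaces are invariant, so it equals $(\dim W/r)I$. Some $g$ therefore satisfies
$$\operatorname{tr}(\Pi\Pi_g\Pi)\le(\dim W)^2/r.$$
The matrix $\Pi\Pi_g\Pi$ is positive semidefinite and acts as the identity on $W\cap D(g)W$, which contains $V^{S\cup\{g\}}$. Thus
$$\frac{\dim V^{S\cup\{g\}}}r\le\Big(\frac{\dim V^S}r\Big)^2.$$
After $j$ elements the relative dimension is at most $2^{-2^{j-1}}$. This is less than $1/r$ for $j=\lfloor\log\log r\rfloor+2$.

**Step 3. Infinite image.** If the compact Lie group $D(G)$ is infinite, its identity component is a nontrivial normal subgroup. The fixed space of this component is proper and $G$-invariant, hence zero. Every compact connected Lie group has a dense subgroup generated by two elements (Auerbach, 1934). Preimages in $G$ of two such elements of the identity component form a set $S$ with $V^S=\{0\}$. ∎

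### B.4. Proof of Corollary 4

**Step 1. Failure of invariance.** The linear functions form an eigenspace of the sphere, isomorphic to $V$ as a representation. The coordinate functions multiplied by $\sqrt r$ are an orthonormal basis. The empirical coefficient vector is
$$\widetilde f=\frac{\sqrt r}n\sum_{i=1}^n\epsilon_ix_i,\qquad\mathbb E\|\widetilde f\|^2=\frac{\sigma^2r}n.$$
It is almost surely nonzero and has a rotation-invariant law. Its direction $\theta$ is therefore uniform and independent of its length.

The linear component of the output is $\Pi_S\widetilde f$, where $\Pi_S$ projects onto $V^S$. There are finitely many sets $S$ of size at most $k$, and each $V^S$ is nonzero. Almost surely, all the vectors $\Pi_S\widetilde f$ are nonzero. An invariant function has linear component in $V^G=\{0\}$, so the output is not invariant.

**Step 2. The risk.** Put $p=4^{-m}r$. By (9), every such $V^S$ has dimension at least $p$. Since $m\ge2560$, (8) gives $p\ge2^{10m}$.

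If $\Pi$ is an orthogonal projection of rank $j\ge1$, then
$$\Pr\big[\|\Pi\theta\|^2\le j/(2r)\big]\le e^{-j/11}.$$
This is Lemma 2.2(a) of Dasgupta and Gupta (2003) with parameter $1/2$, and it is trivial for $j=r$. There are at most $|G|^k$ projections $\Pi_S$. Also $\ln|G|\le2^m\ln3+m^2\le2^{m+1}$ and $k\le m$. A union bound gives
$$\Pr\Big[\min_{|S|\le k}\|\Pi_S\theta\|^2\le\frac p{2r}\Big]\le\exp\big(k2^{m+1}-2^{10m}/11\big)\le\frac12.$$
Distinct eigenspaces are orthogonal, so for every selection rule,
$$\mathcal R(\widehat f)\ge\mathbb E\|\widetilde f\|^2\cdot\mathbb E\min_{|S|\le k}\|\Pi_S\theta\|^2\ge\frac{\sigma^2p}{4n}\ge\frac{\sigma^2r}{4n}\,2^{-30\sqrt{\log r}}.\qquad∎$$
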